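# Initializing Multi-Objective Evolutionary Algorithms with the Optima of the Objectives: A Sharp Threshold for Super-Polynomial Gains, and an Exponential Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-objective evolutionary algorithm can be started with one optimum of each objective in its population. This is known to save polynomial factors on a few benchmarks, and it has been recommended as nearly free of risk. We prove that its effect can be super-polynomial in either direction.

We first study the GSEMO with uniform crossover on weighted OneMinMax, with bounded weights and distinct subset sums. From a random start, no non-trivial approximation of the Pareto front is found within $\exp(n^{1/4})$ evaluations. From the two optima, every fixed accuracy is reached with probability arbitrarily close to one in a number of evaluations independent of $n$. This gain occurs exactly when the constant crossover rate $p_c<1$ satisfies $0<p_c\le\frac{e-1}{2e-1}\approx0.387$. Strictly below this threshold, we determine the cost of small fixed accuracies up to constant factors in the exponent. Above it, small enough fixed accuracies again need $\exp(n^{1/4})$ evaluations.

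We then construct a knapsack instance on which the NSGA-II, with any population size between $n$ and $\exp(n^{0.1})$, finds a $(1+o(1))$-approximation in $O(n\log n)$ generations with high probability. Once the two optima are placed in its random initial population, it cannot beat the ratio $5/3$ for $e^n$ generations.

## 1 Introduction

Multi-objective evolutionary algorithms (MOEAs) such as the NSGA-II (Deb et al., 2002) search for many trade-offs between conflicting objectives at once. Their mathematical analysis (Giel, 2003; Laumanns et al., 2004) nearly always assumes a random start. An obvious alternative is to optimize each objective separately and to put the results into the initial population. We call such a run *seeded*.

Anonymous (2027) recently showed that seeding helps standard algorithms. With uniform crossover and any constant crossover rate in $(0,1)$, the seeded GSEMO solves OneMinMax and COCZ in $O(n^{4/3}\log^{4/3}n)$ evaluations, compared with the classic bound $O(n^2\log n)$. An analogous result holds for the NSGA-II. That work recommends seeding in general, on two grounds. Crossover between the optima is expected to fill the front of other problems as well, and two good solutions are not expected to harm a large random population.

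This leaves open how much can be gained and whether anything can be lost. A large gain is unsurprising when the optima are themselves hard for evolutionary search. The interesting case is that of easy objectives, such as linear functions, which the (1+1) EA optimizes in expected time $O(n\log n)$ (Droste et al., 2002). Here one might guess that seeding saves at most a polynomial factor.

**Our Contribution.** Our first main result (Theorem 1) refutes this guess and determines when the larger gain occurs. We consider OneMinMax with bounded weights whose subset sums are distinct, as is almost surely the case for independent random real weights. The algorithms are the SEMO and GSEMO of Anonymous (2027), without any diversity mechanism. Let
$$p_c^*=\tfrac12\ \text{ for the SEMO},\qquad p_c^*=\tfrac{e-1}{2e-1}\ \text{ for the GSEMO}.$$
The table shows the number of evaluations needed for a sufficiently small fixed accuracy $\varepsilon$. Each entry holds with any prescribed probability below one when $n$ is large.

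| Start | Crossover rate | Evaluations |
|---|---|---|
| random | $0\le p_c<1$ | at least $\exp(n^{1/4})$ |
| seeded | $p_c=0$ | at least $\exp(n^{1/4})$ |
| seeded | $0<p_c<p_c^*$ | $\exp(\Theta(\varepsilon^{-\gamma}))$ for an explicit $\gamma=\gamma(p_c)$ |
| seeded | $p_c=p_c^*$ | bounded independently of $n$ |
| seeded | $p_c^*<p_c<1$ | at least $\exp(n^{1/4})$ |

Even if the computation of the optima is charged, seeding thus reduces a super-polynomial runtime to $O(n\log n)$. This requires crossover, and too much crossover destroys the effect. The rate $p_c=\frac12$, for example, is just admissible for the SEMO and too large for the GSEMO.

Our second main result (Theorem 9) shows that seeding is not safe in the worst case. We give a knapsack instance with two profit functions. On it, replacing two members of a large random population by the two optima turns the time the NSGA-II needs for a good approximation from $O(n\log n)$ generations into at least $e^n$.

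## 2 Preliminaries

We write $[a..b]$ for the integers from $a$ to $b$, $H(x,y)$ for the Hamming distance, and $t_+=\max\{t,0\}$. Asymptotic notation refers to the string length $n$.

### 2.1 Bi-Objective Maximization

We maximize $f=(f_1,f_2)\colon\{0,1\}^n\to\mathbb R^2$. An individual $y$ *weakly dominates* $x$ if $f(y)\ge f(x)$ in both components, and *strictly* so if also $f(y)\ne f(x)$. Individuals that are not strictly dominated are *Pareto-optimal*, and their values form the *Pareto front*. A population achieves the *ratio* $\alpha$ if, for every Pareto-optimal $x$, it contains a $y$ with $\alpha f(y)\ge f(x)$.

### 2.2 The Weighted OneMinMax Benchmark

Fix a constant $\omega>1$ and weights $w_1,\dots,w_n\in[1,\omega]$ with sum $W$. Let $w(x)=\sum_iw_ix_i$ and
$$f(x)=(W-w(x),\,w(x)).$$
The single-objective optima are $0^n$ and $1^n$. The weights are *generic* if $w$ is injective. In that case all $2^n$ individuals are Pareto-optimal and pairwise incomparable.

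Put $u(x)=w(x)/W$. A population is an *$\varepsilon$-approximation* if for every $x$ it contains a $y$ with $|u(x)-u(y)|\le\varepsilon$. This is the usual additive approximation, with error $\varepsilon W$ in each objective. Every number in $[0,1]$ is within $\omega/n$ of some $u(x)$.

### 2.3 The SEMO and GSEMO

Both algorithms create one offspring per iteration.

- With probability $p_c$, two parents are drawn uniformly with replacement, and each bit is copied from one of them by a fair coin (*uniform crossover*).
- Otherwise, a uniformly drawn parent is mutated. The SEMO flips one random bit. The GSEMO flips each bit independently with probability $1/n$.

An offspring that no member strictly dominates is added, and the members it weakly dominates are removed. A seeded run starts with $\{0^n,1^n\}$. We write $T_\varepsilon$ for the number of evaluations, including the initial ones, until the population is an $\varepsilon$-approximation.

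### 2.4 The NSGA-II

The NSGA-II keeps a multiset of $N$ individuals. In each generation it creates $N$ independent offspring in the same way as the GSEMO. It then keeps $N$ of the $2N$ individuals, preferring lower *non-dominated rank*. Rank one consists of the individuals that no other one strictly dominates, rank two of those with this property after rank one is deleted, and so on. Ties are broken by the crowding distance. Our proofs hold for every tie-breaking rule.

## 3 Discussion of the Previous Theoretical Works

Seeding was first analyzed by Qian et al. (2013), in combination with a parent selection that favors the two optima. Without this mechanism, Li et al. (2016) proved a logarithmic gain for mutation alone, and Anonymous (2027) proved the polynomial gain quoted above. These benchmark results concern fronts of linear size. Experiments are reported by Friedrich & Wagner (2015) and Gong et al. (2023).

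Bian et al. (2018) studied approximations for a weighted OneMinMax problem, using seeding together with a diversity mechanism. Anonymous (2027) points out that the contribution of seeding to this result is unknown. Theorem 1 isolates the effect of seeding for the algorithm without the mechanism.

Horoba & Neumann (2008; 2009) showed that the GSEMO can fail to approximate an exponentially large front because its population grows too quickly. They repaired this by changing the selection. The same obstruction underlies Theorem 1(d), whose proof is related to the family trees of Witt (2006). What is new is that the initial population alone can overcome it.

Exponential gains from crossover are known for royal road functions (Dang et al., 2024; Opris, 2026). We know of no earlier analysis of an elitist MOEA with a sharp threshold at a constant crossover rate.

The growth of families in our proof resembles the model of Simon (1955), and several of our supermartingales are borrowed from Pólya urns (see Pemantle, 2007). Trapping an evolutionary algorithm with a large knapsack item is a classic device (see, e.g., Zhou & He, 2007). We use it to show that the trap can be sprung by the initialization.

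## 4 Runtime of SEMO and GSEMO

Let $\mu=1$ for the SEMO and $\mu=1-1/e$ for the GSEMO. This is the limiting probability that a mutation changes its parent. Define
$$p=\frac{p_c}{p_c+(1-p_c)\mu},\qquad a=1-p.$$
Then $p\le\frac12$ if and only if $p_c\le p_c^*$. For $0<p<\frac12$, let
$$\rho=\frac{a}{2a-1}>1,\qquad \gamma=\log_2\rho .$$

**Theorem 1.** *Fix $\omega>1$, $p_c\in[0,1)$ and $\delta\in(0,\frac12)$. There are $c,C,\varepsilon_0>0$ such that the following holds for every fixed $\varepsilon\in(0,\frac12)$, all sufficiently large $n$, and all generic weights in $[1,\omega]$. Each statement holds for the SEMO and the GSEMO with probability at least $1-\delta$.*

*(a) If the run is seeded and $0<p\le\frac12$, then $T_\varepsilon$ is at most a constant depending only on $p_c$, $\varepsilon$ and $\delta$.*

*(b) If the run is seeded, $0<p<\frac12$ and $\varepsilon\le\varepsilon_0$, then $\exp(c\varepsilon^{-\gamma})\le T_\varepsilon\le\exp(C\varepsilon^{-\gamma})$.*

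*(c) If the run is seeded, $p>\frac12$ and $\varepsilon\le\varepsilon_0$, then $T_\varepsilon\ge\exp(n^{1/4})$.*

*(d) If the run is seeded and $p_c=0$, or if it starts from any number of uniformly random individuals, then $T_\varepsilon\ge\exp(n^{1/4})$.*

The threshold has a simple explanation. Crossover averages values of $u$, so most of the population concentrates near one value. An individual elsewhere multiplies through mutation. When the population has size $s$, it has about $s^{1-p}$ near-copies. A new value close to an end of the front requires two parents that are both close to this end. Such a pair is drawn with probability about $s^{-2p}$, and $\sum_ss^{-2p}$ diverges exactly when $p\le\frac12$.

The main technical difficulty is that an offspring may already be in the population. For the threshold to be sharp, such duplicates must remain negligible for a super-polynomial time.

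Since the weights are generic, an offspring either enlarges the population or leaves it unchanged. We therefore use the population size as our clock. Let $P_s$ be the population when it has size $s$, and let $\mathcal F_s$ be the history up to then. *Step $s$* leads from $P_s$ to $P_{s+1}$. We only consider sizes up to $M=\lceil\exp(n^{1/4})\rceil$. If $P_s$ is not an $\varepsilon$-approximation, then $T_\varepsilon>s$.

**Definition 2 (Attempts, Positions, and Families).** An *attempt* is an iteration that uses crossover or flips at least one bit. It uses crossover with probability $p_n=p+O(1/n)$. Let $\ell_s$ be the probability that an attempt on $P_s$ produces a member of $P_s$.

Each member $x$ has a *position* $\pi(x)$. The seeds $0^n$ and $1^n$ have positions $0$ and $1$, and random initial individuals have position $\frac12$. A mutant inherits the position of its parent. A crossover offspring receives the mean position of its parents.

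Each seed founds a *family*. An offspring whose parents all belong to one family joins this family. Any other offspring founds a new one. Members of a family share their position.

**Lemma 3.** *Let $s\le M$. A mutation attempt on $P_s$ produces a member of $P_s$ with probability $O(n^{-3/8})$. If $c_s$ is the fraction of ordered pairs in $P_s$ at distance less than $\sqrt n$, then*
$$\ell_s\le p_nc_s+O(n^{-3/8}).$$

The proofs of all lemmas are in the appendix. Step $s$ is distributed as an attempt conditioned on producing a new individual. By Lemma 3, $\ell_s$ is bounded away from one. Hence, for a non-negative quantity $Y$ determined by an attempt,
$$\mathrm E[Y\text{ in step }s\mid\mathcal F_s]\le(1+O(\ell_s))\,\mathrm E[Y\text{ in an attempt}\mid\mathcal F_s].\tag{1}$$
Conversely, an event is at least as likely in step $s$ as it is for an attempt to satisfy it and produce a new individual.

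**Lemma 4.** *For each initialization in Theorem 1, with probability $1-o(1)$ all $x\in P_M$ satisfy $|u(x)-\pi(x)|\le n^{-1/5}$.*

### 4.1 Early Phase

From here on, all lemmas concern seeded runs with $0<p<1$. We call $P_s$ *separated* if members of different families have distance at least $3^{-s}n$. For bounded $s$, a crossover between different families of a separated population produces a new individual with probability $1-o(1)$.

**Lemma 5 (Early Phase).** *Let $S$ and $\xi\in(0,1)$ be constants, and let $n$ be large.*

*(i) With probability $1-o(1)$, $P_s$ is separated for all $s\le S$.*

*(ii) Let $s_0\le S$ and fix a family of $P_{s_0}$. Given $\mathcal F_{s_0}$, with probability at least $1-2\xi$ this family has at least $\frac{\xi^2}{8}(s/s_0)^a$ members for all $s\in[s_0..S]$.*

### 4.2 Late Phase

For the lower bounds we must follow the process up to size $M$. The key fact is that the total effect of duplicates is bounded.

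**Lemma 6 (Late Phase).** *For every $\delta>0$ there are constants $r,K,S>0$ such that, for large $n$, the following hold with probability at least $1-\delta$. We have $\sum_{s<M}\ell_s/s\le K$, and for all $s\in[S..M]$ at most half of the members of $P_s$ have position below $r$.*

The next lemma turns expected growth into a bound that holds at all sizes.

**Lemma 7.** *Let $b\in[0,1]$ and $s_0\ge2$. Let $V_s,e_s,I_s\ge0$ be determined by $\mathcal F_s$ and satisfy*
$$\mathrm E[V_{s+1}\mid\mathcal F_s]\le(1+b/s+e_s)V_s+I_s\qquad(s_0\le s<M).$$
*Let $K,J,\xi>0$ be numbers. Let $\mathcal G$ be any event on which $\sum_se_s\le K$ and $V_{s_0}s_0^{-b}+\sum_sI_ss^{-b}\le J$. Then*
$$\Pr\big[\mathcal G\text{ holds and }V_s>e^{K+1}Js^b/\xi\text{ for some }s\in[s_0..M]\big]\le\xi .$$

We always apply this lemma with $e_s=O((\ell_s+1/n)/s)$. This absorbs the factor in (1) and the difference $p_n-p$, and $\sum_se_s$ is bounded on the event of Lemma 6.

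Let $N_s(r)$ be the number of members of $P_s$ with position at most $r$. Near a seed, this number grows no faster than mutation alone would make it grow.

**Lemma 8.** *For every $\delta>0$ there are constants $r,K,C>0$ such that, for large $n$, with probability at least $1-\delta$ we have $\sum_{s<M}\ell_s/s\le K$ and $N_s(r)\le Cs^a$ for all $s\le M$.*

### 4.3 Final Proof

*Proof of Theorem 1.* It suffices to obtain failure probabilities $O(\delta)+o(1)$, since $\delta$ can be rescaled. We assume the conclusion of Lemma 4 throughout.

**Part (d).** All positions lie in $\{0,1\}$ in the first case and equal $\frac12$ in the second. So for large $n$, $P_M$ is not an $\varepsilon$-approximation.

**Part (a) and the upper bound in (b).** Let $D_0=\{0,1\}$, and for $i\ge1$ let $D_i$ consist of the odd multiples of $2^{-i}$ in $(0,1)$. Every $z\in D_{i+1}$ is the midpoint of a seed position and a different position in $D_i$. Put $k=\lceil\log_2(1/\varepsilon)\rceil$ and $\xi_i=\delta4^{-i}$.

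Let $s_0=2$, and let $s_{i+1}\ge2s_i$ be the least integer with
$$\sum_{s=s_i}^{s_{i+1}-1}\frac{p}{256}\,\xi_i^4\,s_i^{-a}\,s^{2a-2}\ \ge\ \ln(1/\xi_{i+1}).\tag{2}$$
It exists because $a\ge\frac12$, and it does not depend on $n$. We apply Lemma 5 with $S=s_k$ and show by induction that every position in $D_i$ is present in $P_{s_i}$.

Suppose this holds for $i$. Choose one family for each position in $D_i$, and apply Lemma 5(ii) to it with $\xi=\xi_i$, starting at size $s_i$. For $z\in D_{i+1}$, consider the seed family and the chosen family whose positions have midpoint $z$. While the bounds of Lemma 5 hold, step $s\ge s_i$ crosses these two families with probability at least
$$\frac p2\cdot\frac1{s^2}\cdot\frac{\xi_0^2}{8}\Big(\frac s2\Big)^a\cdot\frac{\xi_i^2}{8}\Big(\frac s{s_i}\Big)^a\ \ge\ \frac p{256}\,\xi_i^4\,s_i^{-a}s^{2a-2}.$$
By (2), the probability that these bounds hold and $z$ is missing from $P_{s_{i+1}}$ is at most $\xi_{i+1}$.

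The total failure probability is at most $\sum_i3\xi_i|D_i|+o(1)=O(\delta)+o(1)$. Otherwise $P_{s_k}$ contains all multiples of $2^{-k}$ in $[0,1]$ as positions, so it is an $\varepsilon$-approximation. By Lemma 3, each iteration enlarges the population with constant probability. Markov's inequality therefore gives $T_\varepsilon=O(s_k/\delta)$ with probability $1-\delta$. This proves (a).

If $a>\frac12$, the sum in (2) is $\Omega(\xi_i^4s_i^{-a}s_{i+1}^{2a-1})$. Hence
$$\ln s_{i+1}\le\rho\ln s_i+O(i+1),$$
with constants depending on $p$ and $\delta$. As $\rho>1$, we obtain $\ln s_k=O(\rho^k)=O(\varepsilon^{-\gamma})$.

**Setup for the lower bounds.** We work on the event of Lemma 8. Let $r_k=2^{-k}r$, and let $Z^k_s$ count the members of $P_s$ with position in $(0,r_k]$. We use two observations.

- If $Z_s^k=0$, then no member has its $u$-value in $(n^{-1/5},r_k-n^{-1/5})$. So for large $n$, $P_s$ is not an $r_k/4$-approximation.
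- Positive positions in $P_s$ are at least $2^{-s}$. So $Z^k_S=0$ whenever $r_k<2^{-S}$.

A crossover offspring with position in $(0,r_k]$ has two parents with positions at most $r_{k-1}$, and one of these positions is positive. By (1), step $s$ creates such an offspring with probability at most
$$I^k_s=O\big(Z_s^{k-1}N_s(r)/s^2\big)\le C_1Z_s^{k-1}s^{a-2}\qquad(k\ge1),\tag{3}$$
where $C_1$ does not depend on $k$. Only such a step can make $Z^k$ positive. Apart from these steps, $Z^k$ grows only by mutation of its own members. Hence Lemma 7 applies to $V_s=Z_s^k$ with $b=a$ and $I_s=I_s^k$. Note also that $Z_s^{k-1}\le N_s(r)\le Cs^a$.

**Part (c).** Here $a<\frac12$, so we can choose a constant $S$ with $C_1C\sum_{s\ge S}s^{2a-2}\le\delta$. Take $k\ge1$ with $r_k<2^{-S}$. Then $Z_S^k=0$. By (3) and a union bound, $Z^k_M=0$ except with probability $\delta$. This proves (c) with $\varepsilon_0=r_k/4$.

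**The lower bound in (b).** Now $\frac12<a<1$. Suppose that, on our event, $Z_s^{k-1}\le ys^a$ for all $s\le M$, where $y>0$ is a number. Given $\xi\in(0,1)$, define $s^*$ by
$$\frac{C_1y\,(s^*)^{2a-1}}{2a-1}=\xi .$$
By (3), $\sum_{s<s^*}I_s^k\le\xi$. So except with probability $\xi$, we have $Z^k_{s_0}=0$ for $s_0=\max\{2,\lceil s^*\rceil\}$. Moreover,
$$\sum_{s\ge s_0}I_s^ks^{-a}=O\big(y(s^*)^{a-1}\big)=O\big(\xi(s^*)^{-a}\big).$$
Lemma 7 shows that, except with a further probability $\xi$,
$$Z_s^k\le y's^a\ \text{ for all }s\le M,\qquad\text{where }y'=O\big((s^*)^{-a}\big)=O\big((y/\xi)^\rho\big).\tag{4}$$
The constants in (4) do not depend on $k$, $y$ or $\xi$.

To start the recursion, take a constant $S$ and $k_0\ge1$ with $r_{k_0}<2^{-S}$. We have $Z_S^{k_0}=0$ and $\sum_{s\ge S}I_s^{k_0}s^{-a}=O(S^{a-1})$. By Lemma 7, except with probability $\delta$,
$$Z_s^{k_0}\le e^{-L_0}s^a\ \text{ for all }s\le M,\qquad\text{where }L_0=(1-a)\ln S-O(1).$$
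Now apply (4) with $\xi=\delta2^{-j}$ for $j=1,2,\dots$. With total failure probability at most $2\delta$, this gives $Z_s^{k_0+j}\le e^{-L_j}s^a$, where
$$L_j\ge\rho L_{j-1}-C_2j$$
and $C_2$ does not depend on $S$. Choose $S$ so large that $L_0\ge1+C_2\sum_{j\ge1}j\rho^{-j}$. Then $L_j\ge\rho^j$, so $Z_s^{k_0+j}=0$ for all $s\le M$ with $s<\exp(\rho^j)$.

For $\varepsilon\le\varepsilon_0=r_{k_0}/4$, take the largest $j$ with $r_{k_0+j}\ge4\varepsilon$. For large $n$ we conclude that $T_\varepsilon\ge\exp(\rho^j)=\exp(\Omega(\varepsilon^{-\gamma}))$. ∎

## 5 Runtime of NSGA-II

We turn to the risk of seeding. Consider the knapsack problem with two profit functions and one capacity (cf. Zitzler & Thiele, 1999). Let $q=n-2$ be the capacity and let $\chi\in\{0,1\}$. The instance $\mathrm{KP}_\chi$ has the following items.

- There are $q$ *small* items, each with weight $1$ and profits $(1,1)$.
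- There are two *large* items of weight $q$, with profits $(q+\chi,\,0.6q)$ and $(0.6q,\,q+\chi)$.

A feasible selection is valued by its two total profits. For an infeasible selection, both objectives equal the capacity minus the weight.

Let $y_1$ and $y_2$ be the selections consisting of one large item only. Then $y_i$ maximizes $f_i$, and it is the unique maximizer if $\chi=1$. The selection $x^*$ of all small items has value $(q,q)$. By itself, $x^*$ achieves the ratio $1+\chi/q$. For $\chi=0$, its value is the entire Pareto front.

**Theorem 9.** *Consider the NSGA-II on $\mathrm{KP}_\chi$ with constant $p_c\in[0,1)$ and $n\le N\le\exp(n^{0.1})$. Each of the following holds with probability $1-o(1)$.*

*(a) From $N$ uniformly random individuals, it finds $x^*$ within $O(n\log n)$ generations.*

*(b) From $y_1$, $y_2$ and $N-2$ uniformly random individuals, it achieves no ratio below $5/3$ within $e^n$ generations.*

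Random individuals lie on an easy slope towards $x^*$. The seeds dominate the lower part of this slope. Their copies fill the population in about $\log N$ generations, which is too short for the other individuals to climb out of the dominated region. The proof is in Appendix A.3.

## 6 Conclusion

Seeding can change the runtime of standard MOEAs by more than any polynomial factor. On generic weighted OneMinMax, two trivially computable solutions let the (G)SEMO reach any fixed accuracy in constant time, with probability close to one, precisely for crossover rates in $(0,p_c^*]$. On a simple knapsack instance, the same measure traps the NSGA-II.

These results have limits. Theorem 1 concerns algorithms with an unbounded population, and its upper bounds hold in probability rather than in expectation. Its constants grow quickly as $\varepsilon$ decreases, which part (b) shows to be unavoidable below the threshold. Theorem 9 concerns a constructed instance. It excludes a general safety guarantee, but it does not say how often seeding is harmful in applications.

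Two questions remain open: the dependence on $\varepsilon$ at $p_c=p_c^*$, and whether seeding can cause a super-polynomial loss on two linear objectives without a constraint.

## A Appendix

### A.1 Preliminaries: Probability Theory

We use three classical inequalities.

- **Ville.** A non-negative supermartingale started at $y$ ever reaches $\lambda>0$ with probability at most $y/\lambda$.
- **Hoeffding.** Let $X$ be a sum of at most $n$ independent centered variables, each ranging over an interval of length $d$. Then $\mathrm E[e^{\theta X}]\le e^{\theta^2nd^2/8}$ and $\Pr[X\ge\lambda]\le e^{-2\lambda^2/(nd^2)}$ for $\lambda\ge 0$.
- **Paley–Zygmund.** If $X\ge0$ has positive mean, then $\Pr[X\ge\mathrm E[X]/2]\ge\mathrm E[X]^2/(4\mathrm E[X^2])$.

### A.2 Material for Section 4

#### A.2.1 Duplicates and Positions

*Proof of Lemma 3.* We use the Fourier expansion on the cube (O'Donnell, 2014). For $A\subseteq[1..n]$, let $\sigma_A(x)=(-1)^{\sum_{i\in A}x_i}$ and
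$$\nu(A)=\frac1{s2^n}\Big(\sum_{x\in P_s}\sigma_A(x)\Big)^2 .$$
By Parseval's identity, $\nu$ is a probability distribution. For a uniform $x\in P_s$ and an independent random mask $m$, we have
$$\Pr[x\oplus m\in P_s]=\sum_A\nu(A)\,\mathrm E[\sigma_A(m)].$$
Since $\nu(A)\le M2^{-n}$, Hoeffding's inequality gives
$$\nu\big(|A|\le n/2-n^{5/8}\big)\le Me^{-2n^{1/4}}\le2e^{-n^{1/4}}.$$

For the SEMO, $\mathrm E[\sigma_A(m)]=1-2|A|/n$, so the probability of a duplicate is $O(n^{-3/8})$. For the GSEMO, $\mathrm E[\sigma_A(m)]=(1-2/n)^{|A|}$, so it is at most $1/e+O(n^{-3/8})$. The zero mask accounts for $1/e-O(1/n)$ of this. The first claim follows.

A crossover of parents at distance at least $\sqrt n$ produces a member of $P_s$ with probability at most $M2^{-\sqrt n}$. This gives the second claim. ∎

*Proof of Lemma 4.* Let $D(x)=u(x)-\pi(x)$, let $\theta\in\{\sqrt n,-\sqrt n\}$, and put $\Phi_s=\sum_{x\in P_s}e^{\theta D(x)}$. One bit changes $u$ by at most $\omega/n$.

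A mutation flipping $B$ bits multiplies $e^{\theta D}$ by at most $e^{\omega B/\sqrt n}$, and this factor has bounded expectation. For a crossover offspring $z$ of $x$ and $y$, Hoeffding's inequality and convexity give
$$\mathrm E[e^{\theta D(z)}]\le e^{\omega^2/8}e^{\theta(D(x)+D(y))/2}\le\tfrac12e^{\omega^2/8}\big(e^{\theta D(x)}+e^{\theta D(y)}\big).$$
By (1), $\mathrm E[\Phi_{s+1}\mid\mathcal F_s]\le(1+O(1/s))\Phi_s$. Each initial individual contributes $O(1)$ in expectation, again by Hoeffding's inequality. Hence $\mathrm E[\Phi_M]\le M^{O(1)}$.

By Markov's inequality, some member has $|D(x)|>n^{-1/5}$ with probability at most $M^{O(1)}e^{-n^{3/10}}=o(1)$. ∎

#### A.2.2 Early Phase

*Proof of Lemma 5.* (i) With probability $1-o(1)$, every mutation in the first $S$ steps flips at most $\ln n$ bits. A member agrees with the founder of its family on all bits that were never flipped within this family. So each family has diameter at most $S\ln n$.

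Suppose that different families are at distance at least $d=3^{-s}n$. An individual that joins a family is at distance at least $d-S\ln n\ge d/3$ from the other families. If $z$ is the offspring of parents $x,y$ from different families, then every member $v$ satisfies
$$\mathrm E[H(z,v)]=\tfrac12\big(H(x,v)+H(y,v)\big)\ge\tfrac12H(x,y)\ge d/2 .$$
By Hoeffding's inequality and (1), $H(z,v)\ge d/3$ for all $v$ with probability $1-o(1)$. Induction on $s$ proves (i).

(ii) Let $A_s$ be the size of the family. A mutation attempt produces any given string with probability $O(1/n)$. So for $s\le S$, step $s$ enlarges the family with probability at least $a'A_s/s$, where $a'=a-o(1)\le a$. We take $n$ so large that $S^{a-a'}\le2$.

Let $s_1=\lceil s_0(2/\xi)^{1/a}\rceil$. Then $\xi/4\le(s_0/s_1)^a\le\xi/2$. For $s\le s_1$ the claimed bound is at most one, so we may assume $s_1\le S$. We have
$$\Pr[A_{s_1}=1]\le\prod_{s=s_0}^{s_1-1}(1-a'/s)\le(s_0/s_1)^{a'}\le\xi .$$
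If $A_s\ge2$, then
$$\mathrm E\Big[\frac1{A_{s+1}-1}\,\Big|\,\mathcal F_s\Big]\le\frac{1-a'/s}{A_s-1}.$$
Thus, given $A_{s_1}\ge2$, the process $(s/s_1)^{a'}/(A_s-1)$ is a supermartingale starting at a value of at most one. By Ville's inequality, with probability at least $1-\xi$ all $s\in[s_1..S]$ satisfy
$$A_s\ge\xi(s/s_1)^{a'}\ge\tfrac{\xi^2}8(s/s_0)^a.\qquad∎$$

#### A.2.3 Late Phase

*Proof of Lemma 6.* Let $\eta=1/1024$. We show that all families become small, and then that the population never clusters again. We obtain failure probability $O(\delta)+o(1)$, which suffices.

**Step 1: All families become small.** By Lemma 5(ii), there is a constant $s'\ge\max\{6,\,8/(\delta\eta)\}$ such that, with probability at least $1-\delta$, both seed families have at least three members in $P_{s'}$. We condition on this.

For a family with $A$ members in $P_s$, where $s\ge s'$, put $B=s-A\ge3$, $\phi=A/s$ and
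$$Q=\frac{A(A+1)}{(B-1)(B-2)}\ \ge\ \phi^2 .$$
Increasing $A$ changes $Q$ by $2Q/A$, and increasing $B$ changes it by $-2Q/B$.

Let $S>s'$ be a constant, let $s<S$, and suppose that $P_s$ is separated. An attempt increases $A$ with probability at most $a\phi+p\phi^2+o(1)$. It increases $B$ with probability at least $(a+2p\phi)(1-\phi)-o(1)$, counting only mutations of non-members and crossovers with exactly one parent in the family. So the expected change of $Q$ in an attempt is at most
$$\frac{2Q}{s}\big((a+p\phi)-(a+2p\phi)\big)+o(1)\le-\frac{2p\phi^3}{s}+o(1).$$
Dividing by $1-\ell_s$ shows that the same bound holds for step $s$.

Now sum $Q$ over all families. At size $s'$ the sum is at most $s'(s'+1)$. A family founded in step $s$ adds $2/((s-1)(s-2))$, and these terms total at most one. We stop at the first population that is not separated. Writing $\phi_s^{\max}$ for the largest share of a family in $P_s$, we obtain
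$$\mathrm E\Big[\sum_{s=s'}^{S-1}\frac{2p}{s}\,(\phi_s^{\max})^3\Big]\le s'(s'+1)+1+o(1).$$
Since $\sum1/s$ diverges, we can fix $S$ so large that, by Markov's inequality and Lemma 5(i), with probability at least $1-\delta-o(1)$ some $s\in[s'..S]$ has a separated population with $\phi_s^{\max}\le\delta\eta/4$.

**Step 2: The population stays spread out.** Let $\Delta=3^{-S}$ and $\kappa(h)=(1-h)_+^2$. Define
$$\bar\kappa_s(z)=\frac1s\sum_{v\in P_s}\kappa\Big(\frac{H(z,v)}{\Delta n}\Big),\qquad\psi_s=\frac1s\sum_{z\in P_s}\bar\kappa_s(z).$$
In a separated population with $s\le S$, only pairs within a family contribute, so $\psi_s\le\phi_s^{\max}$. Let $s_1$ be the first $s\ge s'$ with $\psi_s\le\delta\eta/4$. By Step 1, we may assume $s_1\le S$.

Suppose that $\psi_s\le\eta$. Then every Hamming ball of radius $\Delta n/4$ contains at most half of $P_s$, since otherwise $\psi_s>\frac14\kappa(\frac12)=\frac1{16}$. We bound $\mathrm E[\bar\kappa_s(z)]$ for the offspring $z$ of an attempt.

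For mutation, this expectation is at most $\psi_s+O(1/n)$, because $\kappa$ is Lipschitz.

For crossover, let the parents $x,y$ and the member $v$ be uniform and independent. Put $h_x=H(x,v)/(\Delta n)$, and define $h_y$ likewise. Given $x,y,v$, the variable $H(z,v)/(\Delta n)$ has mean $(h_x+h_y)/2$ and variance $O(1/n)$. Since $\kappa'$ is Lipschitz,
$$\mathrm E[\bar\kappa_s(z)]\le\mathrm E\big[\kappa\big(\tfrac{h_x+h_y}2\big)\big]+O(1/n).$$
The gap $\frac12(\kappa(h_x)+\kappa(h_y))-\kappa(\frac{h_x+h_y}2)$ is non-negative by convexity. If $h_x\le\frac18$ and $h_y>\frac14$, it is at least
$$\tfrac14\big(\min\{h_y,1\}-h_x\big)^2\ge\tfrac1{256}.$$
By the bound on balls, this case has probability at least $c_s/2$ for large $n$. So the expectation for crossover is at most $\psi_s-c_s/512+O(1/n)$.

Combining the two operators with Lemma 3, an attempt satisfies
$$\mathrm E[\bar\kappa_s(z)]-\psi_s\le-\ell_s/512+O(n^{-3/8}).$$
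Discarding duplicates costs at most $\psi_s\ell_s\le\ell_s/1024$, so
$$\mathrm E\big[(\bar\kappa_s(z)-\psi_s)\mathbf 1_{z\notin P_s}\big]\le-\ell_s/1024+O(n^{-3/8}).$$
After division by $1-\ell_s$, the same bound holds for the individual $z$ added in step $s$. For this $z$,
$$\psi_{s+1}-\psi_s=\frac{2s(\bar\kappa_s(z)-\psi_s)+1-\psi_s}{(s+1)^2}.$$
Therefore, for a constant $C$,
$$\mathrm E[\psi_{s+1}-\psi_s\mid\mathcal F_s]\le-\frac{\ell_s}{2048s}+\frac1{s^2}+\frac{Cn^{-3/8}}s .$$
It follows that
$$Y_s=\psi_s+\frac1{2048}\sum_{j=s_1}^{s-1}\frac{\ell_j}j+\sum_{j=s}^{M-1}\Big(\frac1{j^2}+\frac{Cn^{-3/8}}j\Big),$$
stopped once $\psi_s>\eta$, is a non-negative supermartingale. Its initial value is at most
$$\delta\eta/4+2/s_1+O(n^{-1/8})\le\delta\eta .$$
By Ville's inequality, with probability at least $1-\delta$ it stays below $\eta$. Then $\psi_s<\eta$ for all $s\in[s_1..M]$, and $\sum_{s<M}\ell_s/s\le\ln S+3$.

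Finally, let $r=\Delta/(8\omega)$. By Lemma 4, a member $x$ with position below $r$ has at most $w(x)\le(r+n^{-1/5})\omega n\le\Delta n/4$ ones. Such members lie in a ball of radius $\Delta n/4$ around $0^n$, so they form at most half of the population. ∎

*Proof of Lemma 7.* Let $\Pi_s=\prod_{j=s_0}^{s-1}(1+b/j+e_j)$. Then $\Pi_s\ge(s/s_0)^b$ always, and $\Pi_s\le e^{K+1}(s/s_0)^b$ on $\mathcal G$. Put
$$R_s=J-V_{s_0}s_0^{-b}-\sum_{j=s_0}^{s-1}I_jj^{-b}.$$
We condition on $\mathcal F_{s_0}$ and may assume $R_{s_0}\ge0$, since otherwise $\mathcal G$ fails. Stop at the first $s$ with $R_{s+1}<0$. This is a stopping time, and on $\mathcal G$ no stop occurs.

The stopped process $s_0^{-b}V_s/\Pi_s+R_s$ is a non-negative supermartingale started at $J$. By Ville's inequality, it stays below $J/\xi$ except with probability $\xi$. On $\mathcal G$, this gives the claim. ∎

*Proof of Lemma 8.* We work on the event of Lemma 6, with its constants $r$ and $S$. Let $g(x)=(r-\pi(x))_+$ and $V_s=\sum_{x\in P_s}g(x)^2$.

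A crossover offspring $z$ of $x$ and $y$ has $g(z)\le(g(x)+g(y))/2$. If $g$ vanishes on at least half of $P_s$, the Cauchy–Schwarz inequality gives $\mathrm E[g(x)]^2\le\frac12\mathrm E[g(x)^2]$. Hence
$$\mathrm E[g(z)^2]\le\tfrac12\mathrm E[g(x)^2]+\tfrac12\mathrm E[g(x)]^2\le\tfrac34V_s/s .$$
A mutant contributes $V_s/s$ in expectation. So Lemma 7 applies from $s_0=S$ with $b=1-p/4$, where $I_s=0$ if $g$ vanishes on at least half of $P_s$ and $I_s=1$ otherwise. Except with probability $\delta$, we obtain
$$N_s(r/2)\le4V_s/r^2=O(s^{1-p/4})\qquad\text{for all }s\le M.$$

Next, suppose that $N_s(2r')=O(s^b)$ for some $b<1$. A crossover offspring with position at most $r'$ has two parents with positions at most $2r'$. Let
$$b'=\max\{a,\ 1-\tfrac32(1-b)\}.$$
Lemma 7 applies to $N_s(r')$ with exponent $b'$ and $I_s=O(N_s(2r')^2/s^2)=O(s^{2b-2})$. Since $b'>2b-1$, the sum $\sum_sI_ss^{-b'}$ is bounded. Thus $N_s(r')=O(s^{b'})$ except with probability $\delta$.

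Each such round multiplies $1-b$ by $\frac32$ until it reaches $p$. After four rounds, the exponent is $a$. Rescaling $\delta$ and renaming $r$ completes the proof. ∎

### A.3 Material for Section 5

*Proof of Theorem 9.* Let $h(x)$ be the number of small items in $x$, and let $G=\lceil n^{0.2}\rceil$. We first record two facts.

**Slow movement.** By Hoeffding's inequality, except with probability $e^{-\Omega(n^{0.4})}$, a random individual has $|h-q/2|\le n^{0.7}$. With the same failure probability, the $h$-value of an offspring is within $n^{0.7}$ of the mean $h$-value of its parents. For mutation, this follows because flipping $j$ or more bits has probability at most $1/j!$.

By a union bound, with probability $1-o(1)$ all individuals of the first $G$ generations satisfy $h\le q/2+O(n^{0.9})$. In (a), they also satisfy $h\ge q/2-O(n^{0.9})$.

**Fast takeover.** Suppose that the individuals of some class rank ahead of all others that occur, and that the population contains $j\ge1$ of them. Mutations that flip no bit add a binomially distributed number of copies, with mean at least $(1-p_c)j/4$.

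By the Paley–Zygmund inequality, with constant probability the class grows by a factor of $1+(1-p_c)/8$ or fills the population. It never shrinks. Since $\log N\le n^{0.1}$, it fills the population within $G$ generations with probability $1-o(1)$.

**Part (a).** With probability $1-(3/4)^N$, some initial individual contains no large item and is thus feasible. As long as no individual with $h=0$ has been created, all objective vectors have two equal components. Selection then keeps the $N$ best individuals, and feasible ones rank ahead of infeasible ones.

By the two facts, after $G$ generations all members are feasible and have $h\ge q/3$. This property persists until an offspring with $h=0$ is created. Each offspring has $h=0$ with probability at most $2^{-q/3}$, so with probability $1-o(1)$ this does not happen within $O(n\log n)$ generations.

Let $h^*<q$ be the best value in the population. An offspring adds exactly one small item to a given best member with probability at least $(1-p_c)(q-h^*)/(enN)$. So each generation increases $h^*$ with probability $\Omega((q-h^*)/n)$. The time to reach $x^*$ is therefore dominated by a sum of independent geometric variables with total mean $O(n\log n)$ and variance $O(n^2)$. Chebyshev's inequality proves (a).

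**Part (b).** Both seeds strictly dominate every other individual with $h<0.6q$, and they do not dominate each other. As long as only such individuals occur, rank one consists exactly of the copies of the seeds. By the two facts, these copies fill the population within $G$ generations, before any individual reaches $h\ge0.6q$.

From then on, crossover only produces individuals with $h=0$. Mutation reaches $h\ge0.6q$ with probability at most $1/\lceil0.6q\rceil!=e^{-\Omega(n\log n)}$. Until it does, the population keeps consisting of copies of the seeds.

By a union bound over $Ne^n$ offspring, with probability $1-o(1)$ every individual of the first $e^n$ generations has $\min\{f_1,f_2\}\le0.6q$. Since $f(x^*)=(q,q)$, no ratio below $5/3$ is achieved. ∎
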